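\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Replicable Hypothesis Testers with Arbitrary Stopping Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tester is $\rho$-\emph{replicable} if two runs with the same seed and independent data disagree with probability at most $\rho$. Aamand, Aliakbarpour, Chen, Narayanan, and Silwal gave a canonical form and a chaining lower bound for replicable testers that draw a fixed number of samples. Testers that decide when to stop can be far cheaper on average, and we extend both theorems to them.

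Every replicable tester can be replaced by one that shrinks a label-invariant interval until it excludes a uniformly random threshold. This costs nothing in accuracy, replicability, or expected sample size. We deduce a chaining bound that constrains the sample size at all scales at once. We also characterize the expected sample complexity of every testing problem by an estimation problem, up to a factor $\log^{3/2}(1/\rho)$, and show that this factor is sharp.

For testing $\N(0,I_d)$ against $\N(\mu,I_d)$ with $\|\mu\|\ge\alpha$, we give a polynomial-time replicable tester with the optimal worst-case sample size $\Theta\big(\frac{\sqrt d}{\alpha^2\rho}+\frac1{\alpha^2\rho^2}\big)$, closing the gap left by Aamand et al. In expectation, the optimal sample size is $\Theta\big(\frac{\sqrt d}{\alpha^2}\log^{3/2}\frac1\rho+\frac1{\alpha^2\rho}\big)$, up to an additive $O(\rho^{-5})$ in the upper bound. So in high dimension, the expected overhead of replicability is polylogarithmic in $1/\rho$.
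\end{abstract}

\section{Introduction}

A testing problem consists of two sets $H_0,H_1$ of distributions on a domain $\X$. An analyst sees samples from an unknown distribution $P$, and should accept if $P\in H_0$ and reject if $P\in H_1$. Impagliazzo, Lei, Pitassi, and Sorrell \cite{ILPS} added a second requirement: an analyst who repeats the study on new data should reach the same verdict, even if $P$ satisfies neither hypothesis.

Analysts often keep collecting data until the answer is clear, and we allow testers to do so. A tester reads an i.i.d.\ stream $X=(X_1,X_2,\dots)$. Based on its seed $r$ and the samples read so far, it accepts, rejects, or reads on. We write $N$ for the number of samples read. The \emph{expected sample size} is $\sup_P\E N$, where $P$ ranges over all distributions on $\X$. The \emph{error} is the largest probability of a wrong answer for $P\in H_0\cup H_1$.

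\begin{definition}[Replicability \cite{ILPS}]
A tester $\A$ is $\rho$-replicable if $\Pr[\A(X;r)\ne\A(X';r)]\le\rho$ for every $P$, where $X,X'$ are independent streams from $P$.
\end{definition}

Hopkins, Impagliazzo, Kane, Liu, and Ye \cite{HIKLY} discovered that stopping early is valuable here. For a coin, it reduces the dependence on $\rho$ from about $1/\rho^2$ to about $1/\rho$. Aamand, Aliakbarpour, Chen, Narayanan, and Silwal \cite{AACNS} obtained such savings for a class of ``size-invariant'' statistics. Their structure theory, however, concerns a fixed sample size. It reaches other testers by truncating them through Markov's inequality, which loses a factor $\rho$ and sees only the longest runs. We develop a structure theory that applies to all testers directly.

\subsection{Our Contributions}

Table~\ref{tab} lists the applications. Unless another range is given, $\rho$ is at most a small absolute constant.

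\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
\textbf{Problem}&\textbf{From \cite{AACNS}}&\textbf{This paper}\\\hline
Gaussian mean, worst case&$\tilde O\big(\frac{\sqrt d}{\alpha^2\rho}+\frac{\sqrt d}{\alpha\rho^2}+\frac1{\alpha^2\rho^2}\big)$&$\Theta\big(\frac{\sqrt d}{\alpha^2\rho}+\frac1{\alpha^2\rho^2}\big)$\\\hline
Gaussian mean, expected&$O\big(\frac{\sqrt d}{\alpha^2\rho}\big)$&$O\big(\frac{\sqrt d}{\alpha^2}\log^{3/2}\frac1\rho+\frac1{\alpha^2\rho}+\frac1{\rho^5}\big)$\\
&$\Omega\big(\frac{\sqrt d}{\alpha^2}+\frac1{\alpha^2\rho}\big)$&$\Omega\big(\frac{\sqrt d}{\alpha^2}\log^{3/2}\frac1\rho+\frac1{\alpha^2\rho}\big)$\\\hline
Uniformity on $[q]$, expected&$O\big(\frac{\sqrt q}{\eps^2}\log^2\frac1\rho\big)$, \ $\tilde\Omega\big(\frac{\sqrt q}{\eps^2}\big)$&$\Theta\big(\frac{\sqrt q}{\eps^2}\log^{3/2}\frac1\rho\big)$
\end{tabular}
\caption{Sample complexities. The earlier expected Gaussian upper bound comes from coin testing, and the earlier expected lower bounds come from truncation. The last row assumes $\eps\le\rho$ and $q\ge\rho^{-2}$; see also Remark~\ref{rem:slip}.}
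\label{tab}
\end{table}

\paragraph{Contribution 1: A Canonical Form for Every Stopping Rule.}
Let $G$ be a compact group that acts on $\X$ and preserves $H_0$ and $H_1$. For a symmetric property, $G$ is the group of relabelings. For Gaussian mean testing it is the orthogonal group. The trivial group is always allowed.

An \emph{interval tester} is given by deterministic functions $0\le a_n\le b_n\le1$ of the first $n$ samples, for $n\ge0$. Its seed is one uniform $u\in(0,1]$. It stops at the first $n$ with $u\notin(a_n,b_n]$, accepting if $u\le a_n$ and rejecting if $u>b_n$.

\begin{theorem}[Canonical properties for arbitrary stopping rules]\label{thm:canon}
Let $\A$ be a $\rho$-replicable tester with error at most $\delta\le1/3$ and expected sample size at most $m<\infty$.
\begin{enumerate}
\item[(a)] For any $\rho\in[0,1]$, there is a $\rho$-replicable interval tester with error at most $\delta$ and expected sample size at most $m$ whose intervals are nested and $G$-invariant.
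\item[(b)] For $\rho\le10^{-3}$ and any $\ell\ge1$, there is a $(\rho/\ell)$-replicable interval tester with error at most $\delta$ and expected sample size $O(\ell^2m)$ whose $n$th interval is $G$-invariant and does not depend on the order of the first $n$ samples.
\end{enumerate}
In both parts, the replicability bound still holds if one run samples from $P$ and the other from $gP$, for any $g\in G$.
\end{theorem}

Suppose that $\A$ always reads exactly $s$ samples. Then the intervals in (a) equal $(0,1]$ until they collapse at time $s$, and averaging over sample orders is free as well. This case is the canonical-properties theorem of \cite{AACNS}.

Our lower bound tool concerns a chain of distributions $P_0,\dots,P_T$. Put $P_i=P_0$ for $i<0$ and $P_i=P_T$ for $i>T$. Let $\D_i^n$ be the law of $n$ samples from $gP_i$, for a single Haar-random $g\in G$.

\begin{theorem}[Chaining at all scales]\label{thm:chain}
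Let $1\le T\le1/(300\rho)$, $P_0\in H_0$, and $P_T\in H_1$. Suppose that integers $n_1,\dots,n_T\ge0$ satisfy the following for all $i\le i'\le i+j$ and all events $B$:
\begin{equation}\label{eq:close}
\D_i^{n_j}(B)\ge3/4\quad\Longrightarrow\quad\D_{i'}^{n_j}(B)\ge1/(4j).
\end{equation}
Run any $\rho$-replicable tester with error at most $1/3$ and finite expected sample size on $gP_i$, where $g$ is Haar-random and $i$ is uniform in $\{1-T,\dots,T-1\}$. Then
\[
\Pr[N>n_j]\ge\frac j{64T}\ \text{ for all }j\in[T],\qquad\text{and}\qquad \E N\ge\frac1{64T}\sum_{j=1}^T(n_j+1).
\]
Condition \eqref{eq:close} holds whenever $\KL(\D_i^{n_j}\|\D_{i'}^{n_j})\le\frac12\ln(2j)$.
\end{theorem}

For $j=1$, total variation distance at most $1/2$ also implies \eqref{eq:close}. The chaining theorem of \cite{AACNS} is therefore the consequence $\Pr[N>n_1]>0$.

\paragraph{Contribution 2: A Characterization of the Expected Sample Complexity.}
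Call a map $F$ from distributions to $[0,1]$ \emph{separating} if $F\ge2/3$ on $H_0$ and $F\le1/3$ on $H_1$. Let $s_F(t)\ge1$ be the least sample size of a possibly randomized estimator that, for every $P$, is within $t$ of $F(P)$ with probability at least $0.9$. This estimator need not be replicable. Define
\[
\Sigma(\rho)=\inf_{F\text{ separating}}\ \sup_{\rho\le t\le1}t\,s_F(t).
\]
Let $\mathsf E(\rho)$ be the infimum of the expected sample sizes of $\rho$-replicable testers with error at most $1/3$.

\begin{theorem}[Characterization]\label{thm:char}
There are absolute constants $c,C>0$ such that, for all nonempty $H_0,H_1$,
\[
c\,\Sigma(\rho)\le\mathsf E(\rho)\le C\,\Sigma(\rho)\log^{3/2}(1/\rho).
\]
Each inequality is attained, up to a constant, by some testing problem.
\end{theorem}

The same $F$ must serve every accuracy $t$. Thus a form of size-invariance, which is a sufficient condition in \cite{AACNS}, is also necessary. Uniformity testing attains the upper end.

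\begin{theorem}[Uniformity testing]\label{thm:unif}
Consider testing uniformity on $[q]$ against $\ell_1$ distance at least $\eps$, where $\eps\le1/4$. Then
\[
\mathsf E(\rho)=O\Big(\frac{\sqrt q}{\eps^2}\log^{3/2}\frac1\rho+\frac{\sqrt q}{\eps\rho}+\frac1{\eps^2\rho}\Big).
\]
If $q\ge\rho^{-2}$, then also $\mathsf E(\rho)=\Omega\big(\frac{\sqrt q}{\eps^2}\log^{3/2}\frac1\rho\big)$.
\end{theorem}

\paragraph{Contribution 3: Optimal Gaussian Mean Testing.}
Let $H_0=\{\N(0,I_d)\}$ and $H_1=\{\N(\mu,I_d):\|\mu\|\ge\alpha\}$, with $\alpha\in(0,1]$. Replicability must hold for all distributions on $\R^d$. It was asked in \cite{AACNS} whether the term $\sqrt d/(\alpha\rho^2)$ can be removed from their upper bound. We remove it along with the logarithmic factors, matching their lower bound at constant error.

\begin{theorem}[Gaussian mean testing, worst case]\label{thm:worst}
For $\rho,\delta\in(0,1)$, let $L=\rho^{-2}+\ln(1/\delta)$. There is a polynomial-time $\rho$-replicable Gaussian mean tester with error at most $\delta$ that reads $O\big((\sqrt{dL}+L)/\alpha^2\big)$ samples.
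\end{theorem}

\begin{theorem}[Gaussian mean testing, in expectation]\label{thm:exp}
There is a polynomial-time $\rho$-replicable Gaussian mean tester with error at most $\rho$ and expected sample size
\[
O\Big(\frac{\sqrt d}{\alpha^2}\log^{3/2}\frac1\rho+\frac1{\alpha^2\rho}+\frac1{\rho^5}\Big).
\]
The first two terms are necessary for all $d$ and $\alpha$, even with error $1/3$.
\end{theorem}

This is tight up to constants whenever $\sqrt d/\alpha^2\ge\rho^{-5}$ or $\alpha\le\rho^2$. We do not determine the expected sample complexity when the third term dominates.

\paragraph{Related Work.}
The closest work is \cite{AACNS}. We take from it the uniform threshold, averaging over symmetries, and chains of distributions. Liu and Ye \cite{LY} raised the question of label invariance. Diakonikolas, Gao, Kane, Liu, and Ye \cite{DGKLY} proved fixed-sample lower bounds without a canonical form. Banihashem et al.\ \cite{BBEGH} extended the invariance results of \cite{AACNS} in another direction, from binary to general outputs. Comparing successively finer estimates with one random threshold is the method of \cite{HIKLY,AACNS}.

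\section{Technical Overview}

\subsection{Intervals and Chains}
Fix the data. At time $n$, some seeds have accepted, some have rejected, and the rest are undecided. We move the first kind to the left end of $[0,1]$ and the second kind to the right end. The interval between them has two roles. Its expected length is $\Pr[N>n]$. By replicability, its expected distance from the acceptance probability $F(P)$ is at most $\rho$.

If $n$ samples cannot confidently rule out another distribution $P'$, the interval must also come near $F(P')$, so it is long. A gap of $j$ links in a chain calls for confidence $1-O(1/j)$. In high dimension this makes $n_j$ proportional to $T\sqrt{\log(2j)}/j$, and the sum over $j$ produces the exponent $3/2$.

\subsection{From Estimators to Testers}
At accuracy $2^k\rho$, the tester needs an estimate that fails with probability $e^{-\Omega(k)}$. Independent repetition multiplies the sample size by $k$. We take a median over overlapping subsamples, and show that a factor $\sqrt k$ suffices up to an additive term that is cheap in total. Minsker \cite{Min} studied such medians for mean estimation. Our analysis adapts the conditioning argument from information-theoretic de Finetti theorems \cite{BH,BGK}.

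\subsection{Gaussian Mean Testing}
The obstacle is that the usual statistic can have large variance on non-Gaussian inputs. For the worst case, we use the value of a semidefinite program that has bounded differences on every input. Such programs appear in mean estimation \cite{Hop,HKM}, and the centered Gram matrix appears in private and robust mean testing \cite{Nar,CHLLN}. For the expected bound we need a quantity that does not change with the sample size. We start from the mean of $\operatorname{sign}\langle X,Y\rangle$ and subtract a correction that caps the influence of each point.

\section{Preliminaries}

Domains are standard Borel spaces, and testers and group actions are measurable. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\clip(z)=\min\{1,\max\{0,z\}\}$.

We often prove replicability by naming a \emph{target} answer that depends only on $P$ and the seed. If one run misses the target with probability at most $\gamma$, two runs disagree with probability at most $2\gamma$.

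\begin{lemma}\label{lem:clip}
Let $y\ge0$ and $t\in(0,1]$. If $\E[|\hat y-y|\one_{\mathcal E}]\le\gamma t(1+y)$ for an event $\mathcal E$, then $\Pr[\mathcal E\text{ and }|\clip(1-\hat y)-\clip(1-y)|>t]\le3\gamma$.
\end{lemma}
\begin{proof}
For $y\le2$, the event forces $|\hat y-y|>t$. For $y>2$, it forces $\hat y<1$, so $|\hat y-y|>(1+y)/3$. Apply Markov's inequality in each case.
\end{proof}

We use the following Gaussian bound \cite{DS}. For $k$ independent standard Gaussian vectors in $\R^d$, with probability at least $1-2e^{-k/2}$ all eigenvalues of their Gram matrix lie in
\begin{equation}\label{eq:wishart}
\big[(\sqrt d-2\sqrt k)_+^2,\ (\sqrt d+2\sqrt k)^2\big].
\end{equation}

\section{Canonical Properties under Arbitrary Stopping Rules}

The two lemmas of this section prove Theorem~\ref{thm:canon}. Its last sentence follows from $G$-invariance, because the resulting testers give the same output on $X'$ and $gX'$ for every seed. As in \cite{AACNS}, the reductions need not be efficient.

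\begin{lemma}[Nested Interval Tester]\label{lem:nested}
Theorem~\ref{thm:canon}(a) holds. On every stream $x$, the stopping time and output of the new tester have the same joint law as those of $\A$ on $gx$, for Haar-random $g$. Moreover, let $h=\lim_na_n$ and let $F(P)=\E_Ph$ be the acceptance probability. Then, for every $P$ and $n$,
\begin{equation}\label{eq:roles}
h\in[a_n,b_n],\qquad \E_P|h-F(P)|\le\rho,\qquad \E_P[b_n-a_n]=\Pr\nolimits_P[N>n].
\end{equation}
\end{lemma}
\begin{proof}
Define
\[
a_n(x)=\Pr_{r,g}[\A(gx;r)\text{ accepts by time }n],\qquad
b_n(x)=1-\Pr_{r,g}[\A(gx;r)\text{ rejects by time }n].
\]
These depend only on $x_1,\dots,x_n$ and are $G$-invariant. They satisfy $a_n\le a_{n+1}\le b_{n+1}\le b_n$. Hence the interval tester accepts by time $n$ exactly when $u\le a_n$, and rejects by time $n$ exactly when $u>b_n$. This gives the equality of laws and the first and third claims in \eqref{eq:roles}. The error and expected sample size under $P$ are averages of those of $\A$ under $gP$, so their bounds are preserved.

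Since $\Pr[N>n]\to0$, we have $b_n\to h$ almost surely. So, almost surely, the new tester accepts exactly when $u\le h$. Its disagreement probability is
\[
\E|h(X)-h(X')|\le\E_g\E_{X,X'}\Big|\Pr_r[\A(gX;r)\text{ accepts}]-\Pr_r[\A(gX';r)\text{ accepts}]\Big|\le\rho,
\]
by the replicability of $\A$ under each $gP$. Jensen's inequality gives the second claim in \eqref{eq:roles}.
\end{proof}

Averaging over sample orders destroys nesting, because the set being permuted grows with $n$. Every time step then offers a new chance to stop wrongly. We control all times together by a reverse martingale.

\begin{lemma}[Order-Invariant Intervals]
Theorem~\ref{thm:canon}(b) holds.
\end{lemma}
\begin{proof}
Start from Lemma~\ref{lem:nested}, and let $k=\lceil160\ell\rceil^2$.

\emph{Second moments.} Deal the stream into $5k$ substreams, arranged in $k$ groups of five. At time $n$, compute the interval of each substream from its first $\lfloor n/5k\rfloor$ samples. Take the median of the lower endpoints in each group, and let $\tilde a_n$ be the average of these medians. Define $\tilde b_n$ from the upper endpoints and $\tilde h$ from the limits in the same way. Then $\tilde h\in[\tilde a_n,\tilde b_n]$ for all $n$. The length of a median interval is at most the sum of the five lengths, so $\sum_n\E[\tilde b_n-\tilde a_n]\le25km$.

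Suppose that $\E|h-z|\le\gamma$ for a number $z$. The median of five copies of $h$ is farther than $t$ from $z$ only if three copies are. Its second moment about $z$ is thus at most
\[
\int_0^\infty2t\min\{1,10(\gamma/t)^3\}\,dt=3\cdot10^{2/3}\gamma^2\le16\gamma^2.
\]
Put $\tilde F=\E\tilde h$. Taking $z=F(P)$ gives $|\tilde F-F(P)|\le4\rho$ and $\|\tilde h-\tilde F\|_2\le4\rho/\sqrt k$. For $P\in H_0$, taking $z=1$ gives $\|\tilde h-1\|_2\le4\delta$. Likewise $\|\tilde h\|_2\le4\delta$ for $P\in H_1$.

\emph{The tester.} Let $\bar a_n,\bar b_n$ be the averages of $\tilde a_n,\tilde b_n$ over all orders of the first $n$ samples. Use the endpoints $\clip(5\bar a_n-2)$ and $\clip(5\bar b_n-2)$, which have both required invariances. Equivalently, compare $u'=0.4+0.2u$ with $(\bar a_n,\bar b_n]$. The expected sample size is at most $5\sum_n\E[\bar b_n-\bar a_n]\le125km$.

\emph{Replicability.} Let $\mathcal G_n$ be the $\sigma$-field of events unchanged by permuting the first $n$ samples. These fields decrease with $n$, and $(\bar a_n,\bar b_n)=\E[(\tilde a_n,\tilde b_n)\mid\mathcal G_n]$. The function $\dist(z,[a,b])=\max\{0,a-z,z-b\}$ is convex in $(a,b)$. Therefore
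\[
D_z:=\sup_n\dist(z,[\bar a_n,\bar b_n])\le\sup_n\E\big[|\tilde h-z|\bigm|\mathcal G_n\big].
\]
Doob's inequality gives $\|D_z\|_2\le2\|\tilde h-z\|_2$. The output can differ from the rule ``accept iff $u'\le z$'' only when $|u'-z|\le D_z$. For $z=\tilde F$, this has probability at most $10\,\E D_z\le80\rho/\sqrt k\le\rho/(2\ell)$. So the tester is $(\rho/\ell)$-replicable.

\emph{Error.} Let $P\in H_0$. Then $\tilde F>0.6$, so the preceding target is to accept, and the error is at most $1/2000$. Taking $z=1$ also bounds the error by $\Pr[D_1\ge0.4]\le400\delta^2$. One of these two bounds is at most $\delta$. The case $P\in H_1$ is symmetric.
\end{proof}

\section{Lower Bounds via Chaining at All Scales}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
By Lemma~\ref{lem:nested}, we may assume that the tester has nested $G$-invariant intervals $I_n=[a_n,b_n]$. Then $I_n$ has the same law under $P_i$ as under $\D_i^n$. Write $F_i=F(P_i)$, fix $j$, and put $n=n_j$.

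By \eqref{eq:roles} and Markov's inequality, the event $\dist(F_{i+j},I_n)>4j\rho$ has probability less than $1/(4j)$ under $P_{i+j}$. By \eqref{eq:close}, it has probability less than $3/4$ under $P_i$. Also, $\dist(F_i,I_n)>8\rho$ has probability at most $1/8$ under $P_i$. With probability at least $1/8$ neither event occurs, so
\[
\Pr\nolimits_{P_i}[N>n_j]=\E_{P_i}|I_n|\ge\tfrac18\big(F_i-F_{i+j}-12j\rho\big).
\]
Sum this over the at most $2T$ indices $i=1-j,\dots,T-1$. The differences telescope to $j(F_0-F_T)\ge j/3$. Hence
\[
\sum_{|i|<T}\Pr\nolimits_{P_i}[N>n_j]\ge\frac j8\Big(\frac13-24\rho T\Big)\ge\frac j{32},
\]
which is the tail bound. For every $n\ge0$, it implies $\Pr[N>n]\ge|\{j:n_j\ge n\}|/(64T)$, by taking the largest such $j$. Summing over $n$ bounds $\E N$.

Finally, if $\D(B)\ge3/4$, data processing gives $\KL(\D\|\D')\ge\frac34\ln\frac1{\D'(B)}-\ln2$. Since $\frac12\ln(2j)+\ln2\le\frac34\ln(4j)$, the divergence condition implies \eqref{eq:close}.
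\end{proof}

\subsection{Application to Uniformity Testing}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:unif}]
Let $T=\lfloor1/(300\rho)\rfloor$, $\beta=4\eps^2\le1/4$, and $x_i=\beta i/T$. Form $\lfloor q/2\rfloor$ disjoint pairs in $[q]$. Let $P_i$ give the two members of each pair masses $(1\pm\sqrt{x_i})/q$, and any leftover element mass $1/q$. Then $P_0$ is uniform and $P_T$ is $\eps$-far. Let $G$ be generated by the swaps within pairs, as in Paninski's construction \cite{Pan}.

Condition on which pair each sample falls in, if any. This information has the same law for every $i$, and given it the pairs are independent. A pair hit $k$ times shows signs $z\in\{\pm1\}^k$. For parameter $x$, their density relative to uniform signs is
\[
f_x(z)=\frac12\sum_{\sigma=\pm1}\prod_{l=1}^k(1+\sigma\sqrt x\,z_l)=\sum_{|S|\text{ even}}x^{|S|/2}\prod_{l\in S}z_l.
\]
The AM--GM inequality gives $f_x\ge(1-\beta)^{k/2}$. For $x,y\le\beta$ we have $|x^l-y^l|\le l\beta^{l-1}|x-y|$, and also $l^2\binom k{2l}\le\binom k2\binom{k-2}{2l-2}$. Bounding $\KL$ by $\chi^2$ yields
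\[
\KL(f_x\|f_y)\le(1-\beta)^{-k/2}\sum_{l\ge1}\binom k{2l}(x^l-y^l)^2\le\frac43(x-y)^2\binom k2(1+2\beta)^{k-2},
\]
where we used $(1+\beta)/\sqrt{1-\beta}\le1+2\beta$. Average over $k\sim\mathrm{Bin}(n,2/q)$ and sum over the pairs:
\[
\KL(\D_i^n\|\D_{i'}^n)\le\frac{4n^2(x_i-x_{i'})^2}{3q}\,e^{4\beta n/q}.
\]
Take $n_j=\lfloor T\sqrt{q\ln(2j)}/(4\beta j)\rfloor$. Since $q\ge T^2$, the exponent is at most $1$. For $|i-i'|\le j$, the divergence is at most $\frac e{12}\ln(2j)$. Theorem~\ref{thm:chain} gives
\[
\E N\ge\frac{\sqrt q}{256\beta}\sum_{j=1}^T\frac{\sqrt{\ln(2j)}}j=\Omega\Big(\frac{\sqrt q}{\eps^2}\log^{3/2}\frac1\rho\Big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:slip}
The July 2025 version of \cite{AACNS} states an expected bound of $O\big(\frac{\sqrt q\log(1/\delta)}{\eps^2}+\frac{\sqrt q}{\eps\rho}+\frac1{\eps^2\rho}\big)$ for all $\delta\le\rho$. Our lower bound excludes this when $\delta=\rho$, $\eps\le\rho$, and $q\ge\rho^{-2}$. In that proof, the sum $\sum_{k\le K}(K-k+1)$ with $K=\lceil\log_2(1/\rho)\rceil$ is counted as $O(K)$, but it has order $K^2$. Table~\ref{tab} shows the corrected bound.
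\end{remark}

\section{Replicable Testers from Estimators}

\begin{theorem}\label{thm:upper}
Let $F$ be separating. Put $t_k=2^k\rho$ for $0\le k\le K=\lfloor\log_2(1/\rho)\rfloor$. Suppose that for each $k$ an estimator using $s_k\ge1$ samples is within $t_k$ of $F(P)$ with probability at least $0.9$, for every $P$. Then there is an $O(\rho)$-replicable tester with error $O(\rho)$ and expected sample size
\[
O\Big(\sum_{k=0}^Kt_ks_k\sqrt{k+1}\Big).
\]
It runs in polynomial time if the estimators do.
\end{theorem}

The corresponding bound for size-invariant statistics in \cite{AACNS} has $k+1$ in place of $\sqrt{k+1}$.

\subsection{Raising the Confidence of an Estimator}

\begin{lemma}\label{lem:cont}
Under the assumptions of Theorem~\ref{thm:upper}, $|F(P)-F(Q)|\le2\rho+4\rho\sqrt{s_0\KL(Q\|P)}$ for all $P,Q$.
\end{lemma}
\begin{proof}
If the laws of $s_0$ samples from two distributions are within $1/2$ in total variation, some output of the estimator is within $\rho$ of both values of $F$. These values then differ by at most $2\rho$.

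The square roots of the densities of $P$ and $Q$ are unit vectors at some angle $\theta\le\pi/2$, and $\theta^2\le-2\ln\cos\theta\le\KL(Q\|P)$. Every point on the arc between them is the square root of a density. Divide the arc into $\lceil2\sqrt{s_0}\,\theta\rceil$ steps of angle $\phi\le1/(2\sqrt{s_0})$. Across one step, the total variation distance for $s_0$ samples is at most $\sqrt{1-\cos^{2s_0}\phi}\le\sqrt{s_0}\,\phi\le1/2$. Sum over the steps.
\end{proof}

The next lemma is a variant of the argument in \cite{BGK}, with a bound on divergence from a product measure in place of an entropy bound.

\begin{lemma}\label{lem:pin}
Let $(X_1,\dots,X_{2bs})$ have an exchangeable law $\nu$ with $\KL(\nu\|P^{\otimes2bs})\le L$. There is an index $l<bs$ with the following property. Given $Z=(X_1,\dots,X_l)$, let $\nu_Z$ be the law of the next $s$ samples and $Q_Z$ the law of the next one. Then
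\[
\E\KL(\nu_Z\|Q_Z^{\otimes s})\le L/b^2,\qquad\E\KL(Q_Z\|P)\le L/(bs).
\]
\end{lemma}
\begin{proof}
Let $d_j=\E\KL(\mathrm{Law}(X_{j+1}\mid X_1,\dots,X_j)\|P)$. Exchangeability and convexity show that $d_j$ is nondecreasing. The chain rule gives $\sum_{j<2bs}d_j\le L$, so $d_{bs}\le L/(bs)$. Hence some $l\in\{0,s,\dots,(b-1)s\}$ has $d_{l+s}-d_l\le L/(b^2s)$. The second claim is $d_l\le d_{bs}$. All marginals of $\nu_Z$ equal $Q_Z$, so
\[
\E\KL(\nu_Z\|Q_Z^{\otimes s})=\E\KL(\nu_Z\|P^{\otimes s})-sd_l=\sum_{j=l}^{l+s-1}(d_j-d_l)\le L/b^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:amp}
Under the assumptions of Theorem~\ref{thm:upper}, for every $k$ and $L\ge1$ there is an estimator using $O(s_k\sqrt L+4^{-k}s_0L)$ samples that is within $4t_k$ of $F(P)$ with probability at least $1-2e^{-L}$, for every $P$.
\end{lemma}
\begin{proof}
Write $s=s_k$ and let $\hat F$ be the given estimator for accuracy $t_k$. Draw $2bs$ samples, where $b=\lceil10\sqrt L+160\cdot4^{-k}s_0L/s\rceil$. Choose $2\lceil25L\rceil+1$ independent uniformly random $s$-tuples of distinct indices. Run $\hat F$ on each corresponding subsample and return the median.

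Fix $P$. For $x\in\X^s$, let $f(x)$ be the probability that $|\hat F(x)-F(P)|>4t_k$. Let $U$ be the average of $f$ over all ordered subsamples. If $U<0.4$, Hoeffding's inequality shows that the median fails with probability at most $e^{-L}$. It remains to prove $\Pr[U\ge0.4]\le e^{-L}$.

Suppose not. The law $\nu$ of the sample conditioned on $U\ge0.4$ is exchangeable and has divergence at most $L$ from $P^{\otimes2bs}$. Apply Lemma~\ref{lem:pin}. By Markov's inequality, $\KL(Q_Z\|P)\le4^k/(16s_0)$ except with probability $0.1$. When this holds, Lemma~\ref{lem:cont} gives $|F(Q_Z)-F(P)|\le3t_k$, and the guarantee for $\hat F$ under $Q_Z$ gives $\E_{Q_Z^{\otimes s}}f\le0.1$. By exchangeability and Pinsker's inequality,
\[
0.4\le\E_\nu U=\E_Z\E_{\nu_Z}f\le0.1+0.1+\sqrt{L/(2b^2)}\le0.3,
\]
a contradiction.
\end{proof}

\subsection{The Tester}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
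Draw $u$ uniformly from $[0.4,0.6]$. Run rounds $k=K,K-1,\dots,0$. In round $k$, compute the estimate $V_k$ of Lemma~\ref{lem:amp} with $L=2(k+1)$ from fresh samples. If $|V_k-u|>4t_k$ or $k=0$, stop, and accept iff $u\le V_k$.

\emph{Sample size.} Regard all the $V_k$ as drawn in advance, independently of each other and of $u$. Round $k<K$ is reached only if $|V_{k+1}-u|\le8t_k$, which has probability at most $80t_k$. This bound also holds for $k=K$. The expected sample size is therefore
\[
O\Big(\sum_kt_k\big(s_k\sqrt{k+1}+4^{-k}s_0(k+1)\big)\Big),
\]
and the second summands total $O(t_0s_0)$.

\emph{Replicability and error.} The target is to accept iff $u\le F(P)$. It is correct on $H_0\cup H_1$. A run that stops in round $k\ge1$ misses the target only if $|V_k-F(P)|>4t_k$, an event independent of reaching that round. So the target is missed with probability at most $80\rho+\sum_{k\ge1}80\cdot2^k\rho\cdot2e^{-2(k+1)}=O(\rho)$.
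\end{proof}

In our applications $s_k=O(A/t_k+B/t_k^2)$ for some $A,B$. The expected sample size is then
\begin{equation}\label{eq:AB}
O\big(A\log^{3/2}(1/\rho)+B/\rho\big).
\end{equation}
Running the construction with $c\rho$ in place of $\rho$ makes the disagreement probability and the error at most $\rho$.

\subsection{Upper Bound Applications}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:unif}]
Write $q\|P\|_2^2=1+\eps^2y$ and let $F(P)=\clip(1-y)$. This $F$ is $1$ on $H_0$ and $0$ on $H_1$. Let $Z$ be the fraction of colliding pairs among $s$ samples, and put $\hat y=(qZ-1)/\eps^2$. Then $\E\hat y=y$. In this normalization, the collision variance bound of \cite{DGPP}, also used in \cite{AACNS}, gives
\[
\Var\hat y\le C\Big(\frac{q(1+y)}{\eps^4s^2}+\frac y{\eps^2s}+\frac{\sqrt q\,y^{3/2}}{\eps s}\Big).
\]
By Lemma~\ref{lem:clip}, $s_F(t)=O(A/t+B/t^2)$ with $A=\sqrt q/\eps^2$ and $B=\sqrt q/\eps+1/\eps^2$. Apply \eqref{eq:AB}.
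\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Theorem~\ref{thm:upper} gives an $O(\rho)$-replicable tester with expected sample size $O(\Sigma(\rho)\log^{3/2}(1/\rho))$. Theorem~\ref{thm:canon}(b) makes it $\rho$-replicable at a constant factor.

Conversely, take a $\rho$-replicable tester with error at most $1/3$ and expected sample size $m$. It reads a sample with probability at least $1/3$, so $m\ge1/3$. Apply Theorem~\ref{thm:canon}(b) with $\ell=20$, and then Lemma~\ref{lem:nested}. The acceptance probability $F$ of the resulting tester is separating. By \eqref{eq:roles} and Markov's inequality,
\[
\E_P|a_n-F(P)|\le\Pr\nolimits_P[N>n]+\rho/20\le Cm/n+\rho/20.
\]
For $t\ge\rho$ and $n=\lceil20Cm/t\rceil$, this is at most $t/10$. Hence $t\,s_F(t)=O(m)$.

For sharpness, consider first a coin with bias $1/2$ or $3/4$. Lemma~\ref{lem:cont} gives $\Sigma(\rho)=\Omega(1/\rho)$, and \eqref{eq:AB} applied to the empirical mean gives $\mathsf E(\rho)=O(1/\rho)$. Next consider uniformity with $\eps\le\rho$ and $q\ge\rho^{-2}$. The preceding proof gives $\Sigma(\rho)=O(\sqrt q/\eps^2)$, while Theorem~\ref{thm:unif} gives $\mathsf E(\rho)=\Omega(\sqrt q\,\eps^{-2}\log^{3/2}(1/\rho))$.
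\end{proof}

\section{Gaussian Mean Testing}

\subsection{Optimal Worst-Case Sample Size}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\emph{The algorithm.} Set
\[
k=\lceil32/\rho^2+2\ln(3/\delta)\rceil,\qquad b=\big\lceil1024(1+\sqrt{d/k})/\alpha^2\big\rceil,\qquad\lambda=4\sqrt{dk}+4k.
\]
Draw $k$ batches of $b$ samples, which is $O((\sqrt{dk}+k)/\alpha^2)$ samples in total. Let $Y_i$ be the sum of batch $i$ divided by $\sqrt b$, and let $\Gamma=(\langle Y_i,Y_j\rangle)_{ij}-dI_k$. Define
\[
S=\max\Big\{\Big\|\frac1k\sum_{i=1}^kz_i\Big\|\ :\ z_i\in\R^k,\ \|z_i\|\le1,\ \big(\langle z_i,z_j\rangle\Gamma_{ij}\big)_{ij}\preceq\lambda I_k\Big\}.
\]
In terms of the Gram matrix $Q$ of the $z_i$, the number $S^2$ is the value of a bounded semidefinite program. A small multiple of $I_k$ is strictly feasible. So we can compute $\tilde S$ with $|\tilde S-S|\le\rho/16$ in polynomial time. Draw $u$ uniformly from $(5/8,7/8)$ and accept iff $u\le\tilde S$.

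\emph{Replicability.} Suppose that one $Y_i$ is changed. A feasible solution stays feasible after setting $z_i=0$, since its constraint matrix becomes a principal submatrix of the old one, padded with zeros. Thus $S$ changes by at most $1/k$. The Efron--Stein bound for bounded differences gives $\Var S\le1/(4k)$ under every distribution. Two runs disagree with probability at most $4(1/\sqrt{2k}+\rho/8)\le\rho$.

\emph{Correctness.} Under $\N(\mu,I)$, write $Y_i=\theta+Z_i$, where $\theta=\sqrt b\,\mu$ and the $Z_i$ are standard Gaussian. Then
\[
\Gamma=\|\theta\|^2\one\one^\top+R,\qquad R=\one\xi^\top+\xi\one^\top+\Gamma_0,
\]
where $\xi_i=\langle\theta,Z_i\rangle$ and $\Gamma_0=(\langle Z_i,Z_j\rangle)_{ij}-dI_k$. By \eqref{eq:wishart} and Gaussian concentration of the norm, $\|\Gamma_0\|_{op}\le\lambda$ and $\|\xi\|\le2\sqrt k\|\theta\|$, except with probability $3e^{-k/2}\le\delta$. Assume both bounds.

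If $\mu=0$, taking all $z_i$ equal to one unit vector shows $S=1$, and we accept. If $\|\mu\|\ge\alpha$, evaluate the constraint at $\one$ for an optimal $Q$. Since $Q\succeq0$ and $\operatorname{tr}Q\le k$,
\[
\lambda k\ge\operatorname{tr}(Q\Gamma)\ge\|\theta\|^2k^2S^2-k\|R\|_{op}.
\]
Using $\|R\|_{op}\le4k\|\theta\|+\lambda$, we obtain
\[
S^2\le\frac{8(1+\sqrt{d/k})}{\|\theta\|^2}+\frac4{\|\theta\|}\le\frac1{128}+\frac18<\frac14,
\]
and we reject.
\end{proof}

\subsection{Expected Sample Size}

We construct a functional for Theorem~\ref{thm:upper}. We may assume $d\ge4$, by appending independent standard Gaussian coordinates. For a large constant $C_0$, set
\[
M=C_0\sqrt d/\alpha^2,\qquad\kappa=\max\{\rho,2/\sqrt d\}\le1,\qquad\psi(z)=\operatorname{sign}(z)(|z|-\kappa)_+.
\]
Let $W(x,y)=\operatorname{sign}\langle x,y\rangle$. For an arbitrary distribution $P$, let $\|W\|$ be the norm of the integral operator $W$ on $L^2(P)$. Put $w(x)=\E_{Y\sim P}W(x,Y)$ and $v=\E_P\min\{w^2,\kappa^2\}$. Define
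\[
y_1=\frac{\|W\|^2}{\kappa^2},\qquad y_2=\frac{Mv}\kappa,\qquad y_3=M\,\E_P[w-2\psi(w)],\qquad F(P)=\min_{i\le3}\clip(1-y_i).
\]
The signal is $y_3$. A bound on $y_1$ lets us estimate $y_2$, and a bound on $y_2$ lets us estimate $y_3$.

\begin{lemma}\label{lem:sep}
The functional $F$ is separating.
\end{lemma}
\begin{proof}
Under $\N(0,I)$ we have $w=0$, so $y_2=y_3=0$. The kernel $W$ depends only on directions and is rotation invariant. It therefore acts as a scalar on the spherical harmonics of each degree. The scalar in degree zero is $0$, and every other degree has dimension at least $d$. The Hilbert--Schmidt norm of $W$ is $1$, so $\|W\|^2\le1/d$. Thus $y_1\le1/4$ and $F\ge3/4$.

Now let $X\sim\N(\mu,I)$ with $\tau=\|\mu\|\ge\alpha$, and put $\sigma=\tau(1+\tau)/\sqrt d$. Let $\zeta=\langle X,\mu\rangle/\tau\sim\N(\tau,1)$. Write $\|X\|^2=\zeta^2+R$, where $R\sim\chi^2_{d-1}$ is independent of $\zeta$. With $\Phi$ the standard normal distribution function,
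\[
w(X)=2\Phi\big(\tau\zeta/\sqrt{\zeta^2+R}\big)-1.
\]
Given $|\zeta|$ and $R$, the sign of $\zeta$ has mean $\tanh(\tau|\zeta|)$. So for every bounded odd $f$ on $[-1,1]$,
\[
\E f(w)=\E[f(|w|)\tanh(\tau|\zeta|)].
\]
The event $\{\zeta\ge1+\tau,\ R\le2d\}$ has probability at least $c$. On it, $w\ge c\min\{1,\tau,\sigma\}=c\min\{1,\sigma\}$, because $\sigma\le\tau$ when $\tau\le1$. Hence
\[
\E w\ge c\min\{1,\sigma\}\min\{1,\tau\},\qquad v\ge c\min\{\sigma,\kappa\}^2.
\]
On the other hand, $\psi(|w|)\le w^2/\kappa\le\tau^2\zeta^2/(\kappa R)$ and $\E[1/R]=1/(d-3)\le4/d$. Therefore
\[
\E\psi(w)\le\frac{4\tau^2}{\kappa d}\,\E\big[\zeta^2\min\{1,\tau|\zeta|\}\big]\le\frac{C\sigma^2}\kappa\min\{1,\tau\}.
\]
Fix a small constant $c_1$. If $\sigma\le c_1\kappa$, then $y_3\ge cM\sigma\min\{1,\tau\}\ge cM\tau^2/\sqrt d\ge cC_0$. Otherwise $y_2\ge cM\kappa\ge cC_0$. For large $C_0$, both cases give $F=0$.
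\end{proof}

\begin{lemma}\label{lem:est}
For $\rho\le t\le1$, we have $s_F(t)=O\big(M/t+(\alpha^{-2}+\rho^{-4})/t^2\big)$, with a polynomial-time estimator.
\end{lemma}
\begin{proof}
Let $\eta=c_2t$ for a small constant $c_2$. Draw independent batches $X,Y,Z$, each of size
\[
n=\big\lceil M/\eta+(\kappa M+\rho^{-4})/\eta^2\big\rceil.
\]
This is within the claimed bound, since $\kappa M\le tM+2C_0/\alpha^2$. Write $w_Y(x)=\frac1n\sum_jW(x,Y_j)$, and define $w_X,w_Z$ likewise. Set
\begin{align*}
\hat y_1&=\big\|(W(X_i,Y_j))_{ij}\big\|_{op}^2/(n\kappa)^2,\\
\hat y_2&=\frac M{\kappa n}\sum_i\min\{w_Y(X_i)w_Z(X_i),\kappa^2\},\\
\hat y_3&=\frac Mn\sum_i\big[w_Y(X_i)-\psi(w_Y(X_i))-\psi(w_X(Y_i))\big].
\end{align*}
We return $\min_i\clip(1-\hat y_i)$.

Let $\mathcal E$ be the event that all the values $w_Y(X_i),w_Z(X_i),w_X(Y_i)$ are within $\eta\kappa$ of the corresponding values of $w$. Hoeffding's inequality bounds its failure probability by $6ne^{-n\eta^2\kappa^2/2}$. This expression decreases for $n\ge\rho^{-4}\eta^{-2}$, so it is at most $6c_2^{-2}\rho^{-6}e^{-1/(2\rho^2)}\le0.01$. Let $B=\{x:|w(x)|\le\kappa/2\}$, and note that $P(B^c)\le4v/\kappa^2$.

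\emph{Step A: the operator norm.} The number $\|W\|^2$ is the norm of the operator $\E_y[W(\cdot,y)\otimes W(\cdot,y)]$. Each operator in this average has Hilbert--Schmidt norm at most $1$. Replacing the law of $y$ by the empirical law of $n$ samples thus changes the norm by at most $n^{-1/2}$ in expectation. This holds whatever the law of the other argument is. Doing it for both arguments in turn gives $\E|\hat y_1-y_1|\le2/(\kappa^2\sqrt n)\le2\eta$.

\emph{Step B: estimating $y_2$ when $y_1\le1$.} Consider the unbiased estimate of $v$ given by
\[
\tilde v=\frac1n\sum_i\Big[\one_B(X_i)\,w_Y(X_i)w_Z(X_i)+\one_{B^c}(X_i)\min\{w(X_i)^2,\kappa^2\}\Big].
\]
On $\mathcal E$, its $i$th summand equals the one in $\hat y_2$ if $X_i\in B$ or $|w(X_i)|\ge2\kappa$. Otherwise they differ by at most $5\eta\kappa^2$. So $\E[|\hat y_2-M\tilde v/\kappa|\one_{\mathcal E}]\le20\eta y_2$.

Let $\xi_Y=w_Y-w$ and $\xi_Z=w_Z-w$. With inner products in $L^2(P)$,
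\[
\E[\tilde v\mid Y,Z]=v+\langle w\one_B,\xi_Y\rangle+\langle w\one_B,\xi_Z\rangle+\langle\xi_Y\one_B,\xi_Z\rangle.
\]
The last three terms are centered and uncorrelated. For fixed $f$, we have $\E\langle f,\xi_Z\rangle^2\le\|Wf\|^2/n\le\kappa^2\|f\|^2/n$, and the same holds for $\xi_Y$. Also $\|w\one_B\|^2\le v$ and $\E\|\xi_Y\|^2\le1/n$. So the conditional mean has variance at most $2\kappa^2v/n+\kappa^2/n^2$. The expected conditional variance is at most
\[
\frac1n\E_P\big[\one_B(w^2+1/n)^2+\one_{B^c}\min\{w^2,\kappa^2\}^2\big]\le\frac{\kappa^2v}n+\frac2{n^3}.
\]
Since $n\ge\kappa^{-2}$, we get
\[
\Var(M\tilde v/\kappa)\le3y_2\kappa M/n+3M^2/n^2\le3\eta^2(1+y_2).
\]
Altogether, $\E[|\hat y_2-y_2|\one_{\mathcal E}]\le22\eta(1+y_2)$.

\emph{Step C: estimating $y_3$ when $y_2\le1$.} Consider the unbiased estimate
\[
\tilde y_3=\frac M{n^2}\sum_{i,j}\big[W(X_i,Y_j)-\psi(w(X_i))-\psi(w(Y_j))\big].
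\]
Given one argument, the bracket has conditional mean $w-\psi(w)$ plus a constant, and $\E(w-\psi(w))^2=v$. Its doubly centered part equals that of $W$, which has variance at most $1$. The orthogonal decomposition of the double sum gives
\[
\Var\tilde y_3\le M^2(2v/n+1/n^2)\le3\eta^2.
\]
On $\mathcal E$, the $\psi$ terms of $\hat y_3$ and $\tilde y_3$ both vanish at points of $B$, and differ by at most $\eta\kappa$ elsewhere. So $\E[|\hat y_3-\tilde y_3|\one_{\mathcal E}]\le2M\eta\kappa P(B^c)\le8\eta$. Altogether, $\E[|\hat y_3-y_3|\one_{\mathcal E}]\le10\eta$.

\emph{Combining the steps.} Take $c_2$ small, and apply Lemma~\ref{lem:clip} to Step B and Markov's inequality to Steps A and C. With probability at least $0.9$, every step whose assumption holds gives $|\clip(1-\hat y_i)-\clip(1-y_i)|\le t$. If $y_1>1$, then $F(P)=0$, and Step A puts the output in $[0,t]$. If $y_1\le1<y_2$, Step B does the same. In the remaining case all three steps apply, so the minimum is within $t$ of $F(P)$.
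\end{proof}

Lemmas~\ref{lem:sep} and~\ref{lem:est}, together with \eqref{eq:AB}, prove the upper bound in Theorem~\ref{thm:exp}.

\subsection{Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exp}]
We apply Theorem~\ref{thm:chain} with the orthogonal group, $T=\lfloor1/(300\rho)\rfloor$, and $P_i=\N(\mu_i,I)$, where the $\mu_i$ lie on one ray.

First take $\|\mu_i\|=\alpha i/T$. By convexity, $\KL(\D_i^n\|\D_{i+1}^n)\le n\alpha^2/(2T^2)$. We may therefore use $n_1=\lfloor T^2/(2\alpha^2)\rfloor$ and $n_j=0$ for $j>1$. This gives $\Omega(1/(\alpha^2\rho))$, which settles the case $d=1$.

For $d\ge2$, also take $\|\mu_i\|^2=\alpha^2i/T$. The density of $\D_i^n$ relative to $\N(0,I)^{\otimes n}$ depends only on $\|X_1+\dots+X_n\|^2/n$, so it suffices to compare the laws of this statistic. Under $\D_i^n$ it is a noncentral chi-square variable, with the law of $\chi^2_{d+2J}$ for $J\sim\mathrm{Poi}(n\|\mu_i\|^2/2)$. For $i\le i'$, couple the two Poisson variables so that their difference is $D\sim\mathrm{Poi}(\Delta/2)$, where $\Delta=n(\|\mu_{i'}\|^2-\|\mu_i\|^2)$.

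The divergence between Gamma laws with a common scale and shapes $a,a'\ge d/2$ is a Bregman divergence of the log-Gamma function. On $[d/2,\infty)$, the second derivative of that function is at most $4/d$. The divergence is thus at most $2(a-a')^2/d$. By convexity,
\[
\KL(\D_i^n\|\D_{i'}^n)\le\frac{2\,\E D^2}d=\frac{\Delta^2/2+\Delta}d.
\]
Take $n_j=\lfloor T\sqrt{d\ln(2j)}/(4\alpha^2j)\rfloor$. For $i'\le i+j$ we have $\Delta\le\frac14\sqrt{d\ln(2j)}$, so the divergence is at most $\frac12\ln(2j)$. Theorem~\ref{thm:chain} gives
\[
\E N\ge\frac{\sqrt d}{256\alpha^2}\sum_{j=1}^T\frac{\sqrt{\ln(2j)}}j=\Omega\Big(\frac{\sqrt d}{\alpha^2}\log^{3/2}\frac1\rho\Big).\qedhere
\]
\end{proof}

For the same two chains, the tail bound at $j=1$ recovers the worst-case lower bound $\Omega\big(\frac{\sqrt d}{\alpha^2\rho}+\frac1{\alpha^2\rho^2}\big)$ of \cite{AACNS}, which Theorem~\ref{thm:worst} matches.

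\end{document}
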